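# The Exact Detection Boundary of Multivariate Two-Sample Density-Based Empirical Likelihood Ratio Tests in Fixed and Growing Dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Two multivariate samples are often compared by searching for the linear projection in which they differ most. Vexler, Gurevich and Zou (2021) proved that a density-based empirical likelihood (DBEL) ratio test of this kind is consistent when the dimension and the alternative are fixed. This paper determines the cost of the search, including its constant. Let $N$ be the total sample size, and consider alternatives with a projection that is resolved by $k$ equiprobable cells and has Jensen–Shannon divergence at least $\rho$ on them. For every dimension $p\ge2$, and for a range of $k$ containing all powers $N^a$ with $0<a<1/2$, the minimax detection boundary is $N\rho=t_*$, where
$$t_*-\tfrac k2\log(1+2t_*/k)=(p-1)\log k .$$
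A permutation DBEL test attains this boundary without moment or density assumptions, and no test can improve on it. The consistency theorem for the original statistic extends to growing dimension if and only if $p=o(N/\log N)$. When $p$ is of order $N/\log N$, that statistic, calibrated by permutation, is itself minimax with the exact constant. A group sequential procedure attains the same boundary.

## 1. Introduction

A case-control study may record many biomarkers on each subject. The groups can then differ in a combination of the markers although no single marker separates them. A search over all combinations can find such a difference, but it also finds apparent differences between samples from one population. An investigator needs to know how large a real difference must be to survive the search.

Gurevich and Vexler (2011) constructed a univariate two-sample DBEL ratio from spacings of ranks. Vexler, Gurevich and Zou (2021), hereafter VGZ, maximized it over linear projections and obtained a statistic $TS_{nm}$. Their Proposition 4 states that $(n+m)^{-1}\log TS_{nm}$ exceeds a suitable positive threshold with probability tending to zero under the null hypothesis and to one under the alternative. It requires a fixed dimension, a fixed pair of absolutely continuous distributions, and integrable log-densities. Their Proposition 5 is the group sequential analogue.

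Several other projection tests allow the dimension to grow. Zhou, Zheng and Zhang (2017) justified a multiplier bootstrap for smooth tests maximized over directions. Hu and Lin (2025) bootstrapped the max-sliced Wasserstein distance. Kim, Balakrishnan and Wasserman (2020) averaged over directions and proved minimax rate optimality. In regression, Lin, Zhao and Liu (2018) obtained detection rates for sparse single-index models.

Sharp constants are known in two neighbouring settings. Ramdas (2026) constructed two-sample tests that attain the optimal Bahadur slope, which is determined by the Jensen–Shannon divergence, at every fixed alternative. Ingster and Lepski (2003) and Gayraud and Ingster (2012) studied sharp minimax detection of nonparametric signals hidden among independent Gaussian channels. The latter problem is the closest analogue of ours. Projections, however, form a continuum of dependent channels, and their dependence is governed by an unknown distribution.

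Spurious structure in projections of Gaussian data was studied by Bickel, Kur and Nadler (2018) and, from the algorithmic side, by Huang, Sellke and Sun (2026). The critical dimension in that line of work is proportional to the sample size. We will see that the shrinking windows of the DBEL statistic lower it by a logarithmic factor.

The aim of this paper is to replace the consistency theorem of VGZ by an exact minimax detection boundary, valid in every dimension. We show that, to first order and in the worst case, the search over all projections costs the same as a search over $k^{p-1}$ independent channels. To our knowledge this boundary is new even for $p=2$.

The upper bound applies the covering theorem of Haussler (1995) to the orderings of the pooled sample. The lower bound uses the truncated second moment method (Ingster and Suslina, 2003). Its alternatives oscillate along a hidden direction, in the spirit of Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021).

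Section 2 defines the statistics. Section 3 gives the detection boundary and the null behaviour for fixed sample sizes. Section 4 treats group sequential testing, and Section 5 concludes. Complete proofs are in the supplementary materials.

## 2. Method

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent vectors in $R^p$, $p\ge2$. We test $H_0:P=Q$. Throughout, $P$ and $Q$ give zero mass to every hyperplane. Put $N=n+m$ and $\lambda=n/N$, and assume $\lambda_0\le\lambda\le1-\lambda_0$ for a constant $\lambda_0>0$. Limits are taken as $N\to\infty$, and $p,P,Q$ may depend on $N$. Write
$$\varphi(x)=x\log\frac x\lambda+(1-x)\log\frac{1-x}{1-\lambda},\qquad H_\lambda=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda).$$

For a direction $u\neq0$, let $M_u$ be the distribution function of $u^TZ$ when $Z\sim\lambda P+(1-\lambda)Q$. There is a function $\eta_u:[0,1]\to[0,1]$ such that $M_u(u^TX_1)$ has density $\eta_u/\lambda$ and $M_u(u^TY_1)$ has density $(1-\eta_u)/(1-\lambda)$. Define
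$$J(u)=\int_0^1\varphi\{\eta_u(x)\}\,dx,\qquad J_k(u)=\frac1k\sum_{j=1}^k\varphi\Big(k\int_{(j-1)/k}^{j/k}\eta_u(x)\,dx\Big).$$
Thus $J(u)$ is the weighted Jensen–Shannon divergence of the two projections, denoted by $\gamma(u)$ in the supplement of VGZ. The quantity $J_k(u)$ is the same divergence computed from $k$ equiprobable cells. By convexity, $0\le J_k(u)\le J(u)\le H_\lambda$.

Our alternatives are the pairs having a projection whose $k$ cells carry divergence at least $\rho$ and retain at least half of that projection's divergence:
$$\mathcal A_k(\rho)=\big\{(P,Q):\ J_k(u)\ge\max\{\rho,\ J(u)/2\}\text{ for some }u\big\}.$$
The fraction $1/2$ can be replaced by any constant in $(0,1)$. No condition is placed on the other projections.

### 2.1 Construction of the test statistics

Let $Z_1,\dots,Z_N$ be the pooled sample in random order. Set $y_i=1$ if $Z_i$ comes from the first sample and $y_i=0$ otherwise. Given $u$, let $R_1<\dots<R_n$ be the ranks of the first sample among $u^TZ_1,\dots,u^TZ_N$. Put $R_i=R_1$ for $i<1$ and $R_i=R_n$ for $i>n$, and define
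$$E_X(r)=\sum_{i=1}^n\log\frac{2r}{\lambda(R_{i+r}-R_{i-r})}.$$
Define $E_Y(r)$ in the same way from the second sample, with $1-\lambda$ in place of $\lambda$. For a fixed $\delta\in(0,1/4)$, the statistic of VGZ is
$$\log TS_{nm}=\max_u\log TS(u),\qquad \log TS(u)=\min_{r\in\mathcal R_n}E_X(r)+\min_{r\in\mathcal R_m}E_Y(r),$$
where $\mathcal R_j$ is the set of integers between $j^{1/2+\delta}$ and $\min(j^{1-\delta},j/2)$.

All maxima of statistics are taken over directions that produce no ties. This convention is needed for large $p$, when a tied direction can make a denominator vanish. For fixed $p$, ties alter each spacing by $O(1)$, so the convention changes $\log TS_{nm}$ by only $o(N)$.

We also use a DBEL ratio with non-overlapping windows. Let $D_j(u)$ be the set of indices whose projections have ranks in $(\lfloor(j-1)N/k\rfloor,\lfloor jN/k\rfloor]$. For an index set $A$ with mean label $\bar y_A$, put $g(A)=|A|\varphi(\bar y_A)$, with $g(\emptyset)=0$. Define
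$$G_k(u)=\sum_{j=1}^kg\{D_j(u)\},\qquad G_k=\max_uG_k(u).$$
The sum $G_k(u)$ is the log-likelihood ratio maximized over density ratios that are constant on the cells and integrate to one against the pooled empirical distribution. It lies in $[0,NH_\lambda]$. The next result links the two statistics.

**Proposition 1.** Let $k_-=\lfloor N^\delta/\log N\rfloor$ and $k_+=\lceil N^\delta\log N\rceil$. Uniformly over data sets and directions,
$$G_{k_-}(u)-o(N)\le\log TS(u)\le G_{k_+}(u)+o(N).$$

**Proof.** Both bounds follow from Jensen's inequality; see the supplementary materials.

## 3. The DBEL tests based on samples of fixed sizes

Fix $\alpha\in(0,1)$. Let $\Pr^*$ denote the law under which the pooled points are fixed and the $n$ labels equal to one are assigned uniformly at random. The permutation test based on a statistic rejects when its upper-tail $p$-value under $\Pr^*$ is at most $\alpha$. Its Type I error rate is at most $\alpha$ for all sample sizes.

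We assume that the number of cells satisfies
$$\frac{\log k}{\log\log N}\to\infty,\qquad\frac{k^2}N\to0.\tag{1}$$
This covers all the resolutions used by VGZ, which range from about $N^\delta$ to about $N^{1/2-\delta}$ cells. Define $L$, $t_*>0$ and $\rho_N$ by
$$L=(p-1)\log k,\quad I(t)=t-\frac k2\log\Big(1+\frac{2t}k\Big),\quad I(t_*)=L,\quad\rho_N=\min\Big(\frac{t_*}N,H_\lambda\Big).\tag{2}$$
The following proposition is the main result.

**Proposition 2.** Assume (1), let $p\ge2$ be any sequence of dimensions, and fix $\varepsilon\in(0,1)$.

(a) The power of the permutation test based on $G_k$ tends to one uniformly over $\mathcal A_k\{(1+\varepsilon)\rho_N\}$.

(b) For every sequence of possibly randomized tests $\psi$,
$$\inf_{(P,Q)\in\mathcal A_k\{(1-\varepsilon)\rho_N\}}\mathrm E_{P,Q}\psi\le\mathrm E_0\psi+o(1),$$
where $\mathrm E_0$ refers to $P=Q=N(0,I_p)$. In particular, no level-$\alpha$ test has worst-case power above $\alpha+o(1)$ on this class.

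**Proof.** The proof consists of Lemmas A.1–A.4 in the supplementary materials.

The two extreme regimes of (2) are
$$t_*\sim\sqrt{(p-1)k\log k}\ \text{ if }p\log k=o(k),\qquad t_*\sim p\log k\ \text{ if }k=o(p\log k).$$
Proposition 2 also covers the transition between them. For the original statistic we obtain the following.

**Proposition 3.** Suppose that $\lambda\to\lambda_*$ and $p\log N/N\to\kappa\in[0,\infty]$. Put $\rho_*=\min(\delta\kappa,H_{\lambda_*})$, and let $c_0$ be a constant.

(a) If $c_0>\rho_*$, then $\Pr(N^{-1}\log TS_{nm}>c_0)\to0$ uniformly over all null distributions. If $c_0<\rho_*$, this probability tends to one when $P=Q=N(0,I_p)$.

(b) If $c_0<\liminf\sup_uJ_{k_-}(u)$, then $\Pr_{P,Q}(N^{-1}\log TS_{nm}>c_0)\to1$.

(c) For fixed $\rho>\rho_*$, the permutation test based on $TS_{nm}$ has power tending to one uniformly over $\mathcal A_{k_-}(\rho)$. For $0<\rho<\rho_*$, no level-$\alpha$ test has worst-case power above $\alpha+o(1)$ on that class.

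**Proof.** See the supplementary materials.

Thus the null conclusion of VGZ's Proposition 4 holds for all positive thresholds and all null distributions exactly when $p=o(N/\log N)$.

Their conclusion under the alternative follows from (b), without the density and integrability assumptions. Indeed, $J(u)$ is the supremum of the divergences of finite partitions into intervals, and each interval is within pooled mass $2/k$ of a union of cells. Hence $J_{k_-}(u)-J(u)\to0$ for a fixed pair of projected laws. By the Cramér–Wold theorem, $J(u)>0$ for some $u$ whenever $P\ne Q$.

### 3.1 Null distribution

The next result gives a bound on the critical values that holds for every distribution. It also shows that the Gaussian law is asymptotically least favourable.

**Proposition 4.**

(a) Assume (1) and fix $\varepsilon\in(0,1)$. For large $N$, all $p\ge2$ and every configuration of $N$ distinct points in $R^p$,
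$${\Pr}^*\{G_k>k/2+(1+\varepsilon)t_*\}\le e^{-\varepsilon L/4}.\tag{3}$$

(b) Under (1), if $P=Q=N(0,I_p)$, then $(G_k-k/2)/(N\rho_N)\to1$ in probability.

(c) In the setting of Proposition 3 with $0<\kappa<\infty$, there are absolutely continuous, spherically symmetric null distributions under which $N^{-1}\log TS_{nm}\to0$ in probability.

**Proof.** See the supplementary materials.

Section 3.1 of VGZ states that $TS_{nm}$ is distribution-free under $H_0$. The argument given there applies to each direction separately. Propositions 3(a) and 4(c) show that the statement fails in general for the maximum, since the Gaussian limit is $\rho_*>0$. For this reason we calibrate by permutation.

**Remark 1.** When $p\to\infty$, the number of cells need not be known. Reject if the $p$-value of $G_k$ is at most $\alpha/\{k(k+1)\}$ for some $k\le\sqrt N$. This test has level $\alpha$. Since $\log k=o(L)$, inequality (3) shows that the proof of Proposition 2(a) applies to it for every sequence $k$ satisfying (1).

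## 4. The group sequential DBEL test

Suppose that $K$ groups arrive in turn, each containing $m$ observations from each population. After group $j$, compute $G_k$ from the $N_j=2jm$ available observations. Stop and reject $H_0$ if its permutation $p$-value is at most $\alpha/K$. The overall Type I error rate is at most $\alpha$.

**Proposition 5.** Assume that (1) holds for $N=N_1$ and for $N=N_K$, and that $\log K=o(L)$. Fix $\varepsilon\in(0,1)$, and let $j\le K$ and $\rho>0$ depend on $m$.

(a) If $N_j\ge(1+\varepsilon)t_*/\rho$, the procedure rejects by stage $j$ with probability tending to one, uniformly over $\mathcal A_k(\rho)$.

(b) If $N_j\le(1-\varepsilon)t_*/\rho$ and $\rho\le(1-\varepsilon)\log2$, then for every level-$\alpha$ group sequential procedure, the infimum over $\mathcal A_k(\rho)$ of the probability of rejecting by stage $j$ is at most $\alpha+o(1)$.

**Proof.** See the supplementary materials.

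The required number of observations is therefore $t_*/\rho$, and the interim analyses cost nothing to first order.

## 5. Concluding Remarks

The price of searching over all projections is the term $(p-1)\log k$ in (2). It is unavoidable already when the pooled distribution is Gaussian, and no other distribution raises it to first order. This gives a precise sense in which the DBEL construction approximates an optimal multivariate test.

The constant has been established in the range (1), for alternatives having a projection that $k$ cells resolve. The power statements are asymptotic, and no simulations are reported. We have not addressed the efficient computation of the maximum when $p$ is large.

## Supplementary Materials

Write $\ell=\log N$, $\sigma^2=\lambda(1-\lambda)$, $b=N/k$ and $b_j=|D_j(u)|$, so that $|b_j-b|<1$. The constants $c,C>0$ may change from line to line, and inequalities are meant for large $N$. Uniform statements are proved along arbitrary sequences, so we may pass to subsequences.

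The function $\varphi$ is convex, so $g$ is subadditive on disjoint sets. It is also Hölder continuous of order $1/2$ on $[0,1]$, and
$$\varphi(x)\asymp(x-\lambda)^2,\qquad\varphi(x)=\frac{(x-\lambda)^2}{2\sigma^2}+O(|x-\lambda|^3).\tag{A.1}$$
For each $a>0$ there is a constant $C_a$ such that
$$|\varphi(x')-\varphi(x)|\le a\varphi(x)+C_a(x'-x)^2.\tag{A.2}$$
If $|x'-x|/|x-\lambda|$ is small, this follows from the uniform continuity and positivity of $\varphi(x)/(x-\lambda)^2$. Otherwise it follows from (A.1).

The function $I$ is convex, $I(0)=0$ and $I(t)\asymp t^2/(k+t)$. Hence $t_*\asymp\sqrt{kL}+L$. Under (1), we have $p\le L\le p\ell$, $p\log\ell=o(L)$, and $k$ exceeds every power of $\ell$.

### Proof of Proposition 1

Let $n_j$ be the number of first-sample points in cell $j$, and put $G^X=\sum_jn_j\log\{n_j/(\lambda b_j)\}$. Then $G_k(u)$ is the sum of $G^X$ and its analogue for the second sample. It suffices to compare $E_X$ with $G^X$. Write $\Delta_i=R_{i+r}-R_{i-r}$.

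*Lower bound.* Take $k=k_-$ and any $r\in\mathcal R_n$, so that $r/b=O(1/\ell)$. Cell $j$ contains the whole untruncated window $i-r,\dots,i+r$ for $q_j=(n_j-2r)_+$ indices $i$. Their spacings $\Delta_i$ sum to at most $2rb_j$. By Jensen's inequality, they contribute at least $q_j\log\{q_j/(\lambda b_j)\}$ to $E_X(r)$.

The remaining $q_0\le2rk=o(N)$ indices have spacings summing to at most $2rN$. They contribute at least $q_0\log\{q_0/(\lambda N)\}=o(N)$. The function $x\log(x/\lambda)$ is uniformly continuous on $[0,1]$, and $(n_j-q_j)/b_j=O(1/\ell)$. Therefore $E_X(r)\ge G^X-o(N)$.

*Upper bound.* Take $k=k_+$ and $r=\max\mathcal R_n$, so that $b/r=O(1/\ell)$. Put $e_i=b_j/n_j$ if rank $R_i$ lies in cell $j$. Then $0\le\log e_i\le\ell$ and $G^X=-\sum_i\log(\lambda e_i)$. For $r<i\le n-r$ we have $\Delta_i\ge2r$, and hence
$$\sum_{l=i-r+1}^{i+r}e_l\le\Delta_i+2(b+1)\le(1+C/\ell)\Delta_i .$$
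Jensen's inequality gives $\log\{\Delta_i/(2r)\}\ge(2r)^{-1}\sum_{l=i-r+1}^{i+r}\log e_l-C/\ell$. On summing over these $i$, all but at most $4r$ of the terms $\log e_l$ receive weight one. The other $2r$ indices $i$ have $\Delta_i\ge r$. Thus $E_X(r)\le G^X+O(r\ell+N/\ell)=G^X+o(N)$. ∎

### Proof of Proposition 2

We first show that adding a small fraction of points to a cell has a small effect.

**Lemma A.1.** If $A,B$ are disjoint and $|B|\le\zeta|A\cup B|$, then
$$|g(A\cup B)-g(A)|\le C\sqrt\zeta\,\{g(A)+g(B)\}.$$

**Proof.** Let $s=|A\cup B|$. We may assume $\zeta=|B|/s>0$. By subadditivity we may also assume $\zeta<\lambda_0/4$. Put $x=\bar y_A$, $z=\bar y_B$ and $x'=x+\zeta(z-x)$. The difference equals $s\{\varphi(x')-\varphi(x)\}+\zeta s\varphi(x)$, and the last term is at most $2\zeta g(A)$.

If $|x-\lambda|>\lambda_0/4$, then $g(A)\ge cs$, and Hölder continuity gives the claim. Otherwise $|\varphi'(v)|\le C|v-\lambda|$ between $x$ and $x'$. Hence
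$$|\varphi(x')-\varphi(x)|\le C\zeta(|z-\lambda|+|x-\lambda|)(|x-\lambda|+\zeta|z-\lambda|)\le C\sqrt\zeta\,\{(x-\lambda)^2+\zeta(z-\lambda)^2\}.$$
Multiply by $s$ and use (A.1). ∎

**Lemma A.2.** Inequality (3) holds as stated in Proposition 4(a).

**Proof.** Let $\Pr^\circ$ make the labels independent Bernoulli$(\lambda)$ variables. Then $\Pr^*$ is $\Pr^\circ$ conditioned on $\sum y_i=n$, an event of probability at least $c/\sqrt N$. So $\Pr^*\le C\sqrt N\Pr^\circ$. For an event that does not involve a given set of $q$ labels, the factor improves to $C\sqrt{N/q}$, because the sum of those labels has atoms of size at most $C/\sqrt q$.

Chernoff's bound, (A.1) and the central limit theorem give
$${\Pr}^\circ\{g(A)>x\}\le2e^{-x},\quad\mathrm E^\circ g(A)=\tfrac12+O(|A|^{-1/2}),\quad2g(A)\Rightarrow\chi_1^2\ \text{ as }|A|\to\infty.\tag{A.3}$$
In particular, $\mathrm E^\circ e^{g(A)/2}\le3$.

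We use Bernstein's inequality in the following form. If $W_1,\dots,W_q$ are independent and $\Pr(|W_j|>x)\le4e^{-x/a}$ for all $x$, then $|\sum(W_j-\mathrm EW_j)|\le Ca(\sqrt{qx}+x)$ with probability at least $1-2e^{-x}$.

The hyperplanes $u^T(Z_i-Z_l)=0$ cut $R^p$ into at most $N^{2p}$ regions, so there are at most $N^{2p}$ orderings. Choose one direction for each ordering, with first coordinate $\pm1$. Put
$$x_0=p\ell\le L\ell,\qquad\zeta=\ell^{-10},\qquad s=\lfloor p/\ell\rfloor,\qquad g_j(u)=g\{D_j(u)\},$$
$$\mathcal H(u)=\{j:g_j(u)>\ell^3\},\qquad B=B(u,v)=\{j:|D_j(u)\setminus D_j(v)|>\zeta b_j\}.$$

*Step 1: comparing two orderings.* Outside an event of $\Pr^\circ$-probability $CN^{-3p}$, the following three statements hold for all $u,v$.

(i) $|\mathcal H(u)|\le s$ and $\sum_{j\in\mathcal H(u)}g_j(u)\le Cx_0$.

The first bound fails with probability at most $N^{2p}(2ke^{-\ell^3})^{s+1}\le N^{2p}e^{-p\ell^2/2}$. For the second, apply Markov's inequality with $\mathrm E^\circ e^{g/2}\le3$ to each ordering and each of the at most $N^p$ sets of at most $s$ cells.

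(ii) $\sum_{j\notin B}\{g_j(u)-g_j(v)\}\le C\sqrt\zeta(\sqrt{kx_0}+x_0)=o(t_*)$.

Put $A_j=D_j(u)\cap D_j(v)$. The variables $g_j(u)-g(A_j)$, $j\notin B$, are independent. By Lemma A.1 and (A.3), Bernstein's inequality applies to them with $a=C\sqrt\zeta$. The same is true of the variables $g_j(v)-g(A_j)$, which have the same means because $|D_j(u)|=|D_j(v)|$. Take $x=7x_0$ and sum over all pairs $u,v$.

(iii) If $|B|\le\zeta k$, then $\sum_{j\in B}[\min\{g_j(u),\ell^3\}-\min\{g_j(v),\ell^3\}]\le C\ell^3\sqrt{\zeta kx_0}=o(t_*)$.

Apply Hoeffding's inequality to the two sums, whose means are equal, and use the same union bound.

By (ii) and (iii), whenever $|B|\le\zeta k$,
$$G_k(u)\le G_k(v)+\sum_{j\in B\cap\mathcal H(u)}g_j(u)+o(t_*).\tag{A.4}$$

*Step 2: a small set of orderings.* Fix a vector $w\in\{0,1,\dots,N^2\}^k$ with at most $s$ nonzero entries. There are at most $N^{3s}\le e^{3p}$ such vectors. We construct a set $V_w$ of orderings, not depending on the labels, such that every $u$ has a $v\in V_w$ with
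$$|B(u,v)|\le\zeta k,\qquad\sum_{j\in B(u,v)}w_j\le\zeta\sum_jw_j.\tag{A.5}$$

For each $j$ with $w_j>0$, choose numbers $a_j^\pm(u)$ such that $D_j(u)=\{i:a_j^-(u)\le u^TZ_i<a_j^+(u)\}$. Associate with $u$ the set
$$\Omega_u=\{(i,l):u^TZ_l<u^TZ_i\}\cup\{(i,j,\pm):w_j>0,\ u^TZ_i<a_j^\pm(u)\}.$$
For a fixed sign of $u_1$, each membership condition says that an affine function of $(u_2,\dots,u_p)$ and the $a_j^\pm$ is negative. There are at most $d=p-1+2s$ parameters. Any $d+1$ affine functions of $d$ parameters have a nontrivial constant linear combination, which excludes one membership pattern. So the VC dimension of these sets is at most $d$.

Let the probability measure $\mu$ give mass $1/(2N^2)$ to each ordered pair and mass $w_j/(4N\sum_lw_l)$ to each triple. If $w=0$, let $\mu$ be uniform on the pairs.

Haussler's (1995) theorem states that a class of VC dimension at most $d$ has a subclass of at most $e(d+1)(2e/\xi)^d$ sets which approximates every member within $\mu$-symmetric difference $\xi$. Apply it for both signs of $u_1$, with $\xi=\zeta^4/k$, and let $V_w$ be the resulting set of orderings. The union $V=\bigcup_wV_w$ satisfies
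$$\log|V|\le(p-1+2s)\{\log k+O(\log\ell)\}+O(p)=(1+o(1))L.$$

To verify (A.5), suppose that $\mu(\Omega_u\triangle\Omega_v)\le\xi$. Each $i\in D_j(u)\setminus D_j(v)$ with $w_j>0$ gives a triple in the symmetric difference. Hence $\sum_{j\in B}w_j\zeta b_j\le4N\xi\sum_jw_j$, which implies the second bound.

For the first bound, the total displacement of ranks between the two orderings is at most the number of ordered pairs in the symmetric difference (Diaconis and Graham, 1977). It is therefore at most $2\xi N^2$. If $q$ indices leave a cell, their displacements sum to at least $\sum_{i\le q}\lceil i/2\rceil\ge q^2/4$. Thus $|B|\zeta^2b^2/16\le2\xi N^2$, and $|B|\le32\zeta^2k\le\zeta k$.

Given $u$, now take $w_j=\lceil g_j(u)\rceil$ for $j\in\mathcal H(u)$ and $w_j=0$ otherwise. By (i) and (A.5), the sum in (A.4) is at most $C\zeta x_0=o(t_*)$. Therefore
$$G_k\le\max_{v\in V}G_k(v)+o(t_*).\tag{A.6}$$

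*Step 3: one ordering.* Fix $v$ and $\beta_0\in(0,1)$, write $g_j=g_j(v)$, and let $\Psi(\beta)=-\{\beta+\log(1-\beta)\}/2$. By the weak convergence and the tail bound in (A.3), the second derivative of $\log\mathrm E^\circ e^{\beta(g_j-\mathrm E^\circ g_j)}$ converges to $\Psi''\ge1/2$ uniformly on $[0,\beta_0]$. Both functions vanish at zero together with their first derivatives. So this cumulant function is $(1+o(1))\Psi(\beta)$, uniformly on $[0,\beta_0]$.

The concave function $\beta t-k\Psi(\beta)$ has maximum $I(t)$, attained at $2t/(k+2t)$. At $\beta=\min\{\beta_0,2t/(k+2t)\}$ its value is at least $\beta_0I(t)$, and $k\Psi(\beta)\le C_{\beta_0}I(t)$. Take $t=(1+\varepsilon/2)t_*$, so that $I(t)\ge(1+\varepsilon/2)L$ by convexity. Since $\beta_0$ is arbitrary, Chernoff's bound gives, for any set $S$ of cells,
$${\Pr}^\circ\Big\{\sum_{j\in S}(g_j-\mathrm E^\circ g_j)>(1+\varepsilon/2)t_*\Big\}\le e^{-(1+\varepsilon/2-o(1))L}.$$

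If $p\ge\ell$, let $S$ contain all the cells. Passing to $\Pr^*$ costs a factor $C\sqrt N=e^{o(L)}$.

If $p<\ell$, omit the last $k_0=\lceil k/\ell^2\rceil$ cells from $S$. Passing to $\Pr^*$ now costs $C\ell=e^{o(L)}$. By Bernstein's inequality, the centered sum over the omitted cells is at most $C(\sqrt{k_0x_0}+x_0)$ for all orderings, outside an event of $\Pr^\circ$-probability $CN^{-3p}$. This is $o(t_*)$, because $k_0x_0\le2kL/\ell$ and $x_0\le\ell^2$.

Finally, $\sum_j\mathrm E^\circ g_j=k/2+O(k/\sqrt b)=k/2+o(\sqrt k)$. By (A.6) and a union bound over $V$, the probability in (3) is at most $e^{-(\varepsilon/2-o(1))L}+CN^{-2p}\le e^{-\varepsilon L/4}$. ∎

**Lemma A.3.** Assume (1). Let $u$ be nonrandom and put $T=NJ_k(u)$. If $J(u)=O\{J_k(u)\}$ and $T/\sqrt k\to\infty$, then $G_k(u)=k/2+\{1+o_P(1)\}T$.

**Proof.** Put $U_i=M_u(u^TZ_i)$, which preserves the ranks almost surely. Let $\Pr^\circ$ now make the pairs $(U_i,y_i)$ independent, with $U_i$ uniform and $\Pr^\circ(y_i=1\mid U_i)=\eta_u(U_i)$. The true law is $\Pr^\circ$ conditioned on $\mathcal N=\{\sum y_i=n\}$, and $\Pr^\circ(\mathcal N)\ge c/\sqrt N$.

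Let $v_j$ be the largest $U_i$ in cell $j$, with $v_0=0$. Let $\mathcal F$ be generated by these points and their labels. Denote by $\eta_j$ and $\bar\eta_j$ the averages of $\eta_u$ over $((j-1)/k,j/k)$ and $(v_{j-1},v_j)$, respectively. Under $\Pr^\circ$, given $\mathcal F$, the remaining label counts of the cells are independent Binomial$(b_j-1,\bar\eta_j)$ variables.

Put $\zeta=(k/\sqrt N)^{1/2}\to0$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to both samples, shows that $\max_j|v_j-j/k|\le\zeta/k$ with true probability tending to one. We work on this event, which belongs to $\mathcal F$.

Let $\Theta_j$ be the symmetric difference of the two intervals above. Then
$$|\bar\eta_j-\eta_j|\le Ck\int_{\Theta_j}|\eta_u-\lambda|+C\zeta|\eta_j-\lambda|.$$
The sets $\Theta_j$ have length at most $2\zeta/k$, and each point lies in at most two of them. The Cauchy–Schwarz inequality and (A.1) give $\sum_jb_j(\bar\eta_j-\eta_j)^2\le C\zeta NJ(u)=o(T)$. By (A.2),
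$$\sum_jb_j\varphi(\bar\eta_j)=(1+o(1))T.\tag{A.7}$$

Write $d_j=\sqrt{b_j}(\bar\eta_j-\lambda)/\sigma$ and $e_j=\sqrt{b_j}(\bar y_{D_j(u)}-\bar\eta_j)/\sigma$. Under $\Pr^\circ$, given $\mathcal F$, the $e_j$ are independent and uniformly sub-Gaussian.

Suppose first that $T/k\to\infty$. Then $\sum e_j^2\le Ck$ outside an event of $\Pr^\circ$-probability $e^{-k}=o(N^{-1/2})$. The claim follows from (A.2) and (A.7).

Suppose next that $T=O(k)$. Then $\max_j|d_j|/\sqrt b=O(k/\sqrt N)\to0$, so $\sum d_j^2/2=(1+o(1))T$. Given $\mathcal F$, the variable $e_j$ has mean $O(b^{-1/2})$ and second moment $1+O\{(1+|d_j|)/\sqrt b\}$. By (A.1),
$$g\{D_j(u)\}=\tfrac12(d_j+e_j)^2+O\{(|d_j|^3+|e_j|^3)/\sqrt b\}.$$
Consequently, for any set $S$ of cells,
$$\mathrm E^\circ\Big[\Big|\sum_{j\in S}\Big(g\{D_j(u)\}-\frac{1+d_j^2}2\Big)\Big|\ \Big|\ \mathcal F\Big]\le C\sqrt{k+T}+\frac C{\sqrt b}\sum_j(1+|d_j|^3)=o(T).$$
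Take $S$ to be either half of the cells. Given $\mathcal F$ and the counts in $S$, the event $\mathcal N$ prescribes the sum of at least $cN$ independent Bernoulli variables with parameters bounded away from 0 and 1. It therefore has conditional probability at most $C/\sqrt N$. So conditioning on $\mathcal N$ multiplies the expectation over our event by at most a constant. Markov's inequality for the two halves completes the proof. ∎

**Lemma A.4.** Assume (1). There are priors giving mass $1-o(1)$ to $\mathcal A_k\{(1-\varepsilon)\rho_N\}$ under which the marginal law of the data is within total variation distance $o(1)$ of the Gaussian null law.

**Proof.** Let $\gamma$ and $\gamma_p$ be the standard normal laws on $R$ and $R^p$. For a unit vector $u$ and a function $f$ with $\int f\,d\gamma=0$ and $0\le\lambda+f\le1$, define
$$dP=\{1+f(u^Tx)/\lambda\}\,d\gamma_p,\qquad dQ=\{1-f(u^Tx)/(1-\lambda)\}\,d\gamma_p.$$
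The pooled law is $\gamma_p$, and $J(u)=\int\varphi(\lambda+f)\,d\gamma$. The direction $u$ will be uniform on the sphere and independent of $f$.

We may replace the sample sizes by independent Poisson variables with means $\lambda N'$ and $(1-\lambda)N'$, where $N'=N+N^{2/3}$, since these exceed $n$ and $m$ with probability tending to one. In the Poisson experiment, the likelihood ratios with respect to the null satisfy
$$\mathrm E_0\Lambda_{u,f}\Lambda_{v,f'}=\exp\{N'c_r(f,f')/\sigma^2\},\qquad r=u^Tv,\tag{A.8}$$
where $c_r(f,f')=\int f(u^Tx)f'(v^Tx)\,d\gamma_p$. Under $(u,f)$, the variable $\log\Lambda_{u,f}$ has mean $N'J(u)$. Its variance is at most $N'\|f\|^2/\sigma^2$, because $x\log^2x\le(x-1)^2$. Here $\|\cdot\|$ is the norm of $L^2(\gamma)$.

*Step 1: a criterion.* Let $\Lambda_u$ be the prior average of $\Lambda_{u,f}$ over $f$, and put $s_0=\ell^4/k$. It suffices to verify two conditions:

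(I) under the mixture with $u$ fixed, $\log\Lambda_u\le(1-\varepsilon/4)L$ with probability tending to one;

(II) $\mathrm E_0\Lambda_u\Lambda_v\le\exp(Cpr^2/\ell)$ whenever $1-r^2\ge s_0^2$.

Indeed, let $\tilde\Lambda$ be the average over $u$ of $\Lambda_u$ times the indicator of the event in (I). Then $\mathrm E_0\tilde\Lambda\to1$. For independent uniform $u$ and $v$, the variable $1-r^2$ is Beta$((p-1)/2,1/2)$. This law dominates Beta$((p-1)/2,1)$ stochastically, so $\Pr(1-r^2<s_0^2)\le s_0^{p-1}=e^{-(1-o(1))L}$.

The product of $r^2$ and an independent $\chi^2_p$ variable is $\chi^2_1$. Jensen's inequality therefore gives $\mathrm Ee^{apr^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$. Hence
$$\mathrm E_0\tilde\Lambda^2\le s_0^{p-1}e^{(1-\varepsilon/4)L}+(1-2C/\ell)^{-1/2}\to1.$$
Thus $\tilde\Lambda\to1$ in $L^2$ under the null. The untruncated average is at least $\tilde\Lambda$ and has mean one, so it tends to one in $L^1$, as required.

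*Step 2: decorrelation.* Let $z_0>0$ be the point at which the normal density equals $1/\ell$. Call disjoint subintervals of $[-z_0,z_0]$ *blocks* if each has $\gamma$-mass at most $\ell/k$. A block has length at most $h=\ell^2/k$, and the normal density varies on it by a factor of at most 2.

Suppose that $f$ and $f'$ vanish outside the blocks and have $\gamma$-integral zero on each block. We claim that, for $1-r^2\ge s_0^2$,
$$|c_r(f,f')|\le2\ell^{-2}|r|\,\|f\|\|f'\|,\qquad c_r(f,f)\le2\ell^{-2}r^2\|f\|^2\ \text{ if $f$ is even}.\tag{A.9}$$

Expand $f=\sum_{i\ge1}a_i\mathrm{He}_i$ in orthonormal Hermite polynomials, and similarly $f'$, so that $c_r(f,f')=\sum a_ia_i'r^i$. Put $r_0=(1-s_0^2)^{1/2}$ and $F=\sum a_ir_0^i\mathrm{He}_i$. The derivative $\dot F$ satisfies $\|\dot F\|^2=\sum ir_0^{2i}a_i^2\le\|f\|^2/s_0^2$. On a block with midpoint $z$, the Cauchy–Schwarz inequality gives $\int\{F-F(z)\}^2d\gamma\le2h^2\int\dot F^2d\gamma$. Since $f$ is centered on each block,
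$$\sum_ia_i^2r_0^i=\int fF\,d\gamma\le\sqrt2\,h\|f\|\|\dot F\|\le\sqrt2\,\ell^{-2}\|f\|^2.$$
The first bound in (A.9) now follows from $|r|^i\le(|r|/r_0)r_0^i$ and the Cauchy–Schwarz inequality. For even $f$ we have $a_1=0$, which gives the second.

*Step 3: the case $L/k\to\infty$.* Here $t_*\sim L$. Lay blocks of mass $\ell/k$ symmetrically about zero, covering mass $1-o(1)$. Let $A$ be the union of their middle parts of relative mass $\lambda$. Put $f=a(1_A-\lambda)$ on the blocks and $f=0$ elsewhere. This function is even.

The function
$$j(a)=\lambda\varphi\{\lambda+a(1-\lambda)\}+(1-\lambda)\varphi(\lambda-a\lambda)\asymp a^2$$
runs continuously from 0 to $H_\lambda$ on $[0,1]$. Choose $a$ with $j(a)=(1-\varepsilon/2)\rho_N$. The function $f$ has $O(k/\ell)$ jumps, so it is constant on all but $o(k)$ cells. Also $\varphi(\lambda+f)\le Ca^2$. Hence $J_k(u)$ and $J(u)$ both equal $(1-o(1))j(a)$, and the pair belongs to $\mathcal A_k\{(1-\varepsilon)\rho_N\}$.

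The log-likelihood ratio has mean at most $(1-\varepsilon/2+o(1))L$ and variance $O(L)$. Chebyshev's inequality gives (I). Since $N'\|f\|^2=O(L)=O(p\ell)$, relations (A.8) and (A.9) give (II).

*Step 4: the case $L=O(k)$.* Here $N\rho_N=t_*$. Put $\tau=(2-\varepsilon)t_*/k$ and $b'=N'/k$. Then $k^{-1/2}\le\tau=O(1)$ and $k\tau^2=O(L)$.

Fix an integer $q>4/\varepsilon$ and put $d=q-1$. Form $(1-o(1))k/q$ blocks, each consisting of $q$ consecutive cells of the equiprobable partition of $\gamma$. Let $\Pi$ be the orthogonal projection of $R^q$ onto the vectors with zero sum. Independently for each block, draw $\theta\sim N(0,\tau\Pi)$ and put $\tilde\theta=\theta1\{|\theta|\le\ell\}$. Let $f$ equal $f_j=\sigma\tilde\theta_j/\sqrt{b'}$ on the $j$-th cell of the block, and zero outside the blocks.

Then $\|f\|_\infty\to0$ and $J_k(u)=J(u)$. By (A.1) and the law of large numbers,
$$NJ_k(u)=\{1+o_P(1)\}(1-1/q)(1-\varepsilon/2)t_*.$$
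So the prior gives mass $1-o(1)$ to the required class.

To verify (II), concatenate the vectors $\tilde\theta$ of all blocks into a vector $\vartheta$, and let $\vartheta'$ be an independent copy. By (A.8) and (A.9), $\mathrm E_0\Lambda_u\Lambda_v=\mathrm E\exp(\vartheta^T\Gamma\vartheta')$ for a matrix $\Gamma$ of operator norm at most $\omega=2|r|/\ell^2$. By symmetry, $\mathrm Ee^{w^T\tilde\theta}=\mathrm E\cosh(w^T\tilde\theta)\le e^{\tau|w|^2/2}$ for every $w$. Therefore
$$\mathrm E_0\Lambda_u\Lambda_v\le\mathrm Ee^{\tau\omega^2|\vartheta'|^2/2}\le(1-\tau^2\omega^2)^{-k/2}\le e^{k\tau^2\omega^2},$$
which implies (II).

To verify (I), note that $\log\Lambda_u$ is a sum of independent, identically distributed block terms $\log\Lambda$. Each is a function of Poisson counts $n_j,m_j$ with conditional means $b'(\lambda+f_j)$ and $b'(1-\lambda-f_j)$. The chain rule for relative entropy gives, under the mixture,
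$$\mathrm E\log\Lambda=b'\sum_{j\le q}\mathrm E\varphi(\lambda+f_j)-\mathrm{MI},$$
where MI is the mutual information between $\theta$ and the counts. The cubic Taylor term of $\varphi$ vanishes by symmetry, so the first term is at most $d\tau/2+O(\tau^2/b')$.

To bound MI, put $S_j=\{(1-\lambda)n_j-\lambda m_j\}/(\sigma\sqrt{b'})$. Given $\theta$, these variables are independent, with means $\tilde\theta_j$ and variances $1+(1-2\lambda)f_j/\sigma^2$. The variances have prior mean one. Hence
$$\mathrm E\Big|\theta-\frac\tau{1+\tau}\Pi S\Big|^2\le\frac{d\tau}{1+\tau}+\mathrm E|\theta|^21\{|\theta|>\ell\}=\frac{d\tau}{1+\tau}+O(N^{-10}).$$
By the Gaussian maximum-entropy property, an estimator of $\theta$ with mean squared error $e$ forces $\mathrm{MI}\ge(d/2)\log(d\tau/e)$. Thus $\mathrm{MI}\ge(d/2)\log(1+\tau)-o(\tau^2)$. Summing over the blocks and using the convexity of $I$, we obtain
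$$\mathrm E\log\Lambda_u\le I(k\tau/2)+o(k\tau^2)\le(1-\varepsilon/2+o(1))L.$$

It remains to bound the variance. If $\tau\le1/2$, then
$$\mathrm E\log^2\Lambda=\mathrm E_0\Lambda\log^2\Lambda\le\mathrm E_0\Lambda^2-1=\mathrm Ee^{\tilde\theta^T\tilde\theta'}-1\le(1-\tau^2)^{-d/2}-1=O(\tau^2).$$
If $\tau>1/2$, use $x\log^2x\le1+x(\log_+x)^2$ and apply Jensen's inequality to the convex function $x(\log_+x)^2$. Given $\theta$, the block log-likelihood ratio has mean and variance $O(|\theta|^2)$. So $\mathrm E\log^2\Lambda=O(1)=O(\tau^2)$. In both cases $\log\Lambda_u$ has variance $O(k\tau^2)=O(L)$, and Chebyshev's inequality gives (I). ∎

We can now finish the proof of Proposition 2. Part (b) follows from Lemma A.4. In part (a), the class is empty unless $\rho_N=t_*/N$. For any sequence of pairs in the class, Lemma A.3 gives $G_k>k/2+(1+\varepsilon/2)t_*$ with probability tending to one. On this event, Lemma A.2 bounds the $p$-value by $e^{-\varepsilon L/8}\to0$. ∎

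### Proof of Proposition 3

Both $k_-$ and $k_+$ satisfy (1), and for either choice $\rho_N\to\rho_*$. Proposition 1, inequality (3) and the bound $G_{k_+}\le NH_\lambda$ show that
$${\Pr}^*(N^{-1}\log TS_{nm}>c_0)\to0\quad\text{for }c_0>\rho_*,\tag{A.10}$$
uniformly over configurations. This proves the first half of (a).

For $c_0<0$, part (b) follows from $\log TS_{nm}\ge-o(N)$. For $c_0\ge0$, choose directions with $J_{k_-}(u)\ge c_1>c_0$, where $c_1$ is a constant. Since $J(u)\le\log2$, Lemma A.3 applies, and Proposition 1 gives (b).

If $c_0<\rho<\rho_*$, then by (b) the test that rejects when $N^{-1}\log TS_{nm}>c_0$ has power tending to one uniformly over $\mathcal A_{k_-}(\rho)$. By Proposition 2(b), it must also reject with probability tending to one under the Gaussian null. This completes (a).

Part (c) follows from (A.10), part (b) and Proposition 2(b). ∎

### Proof of Proposition 4

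Part (a) is Lemma A.2. Together with $G_k\le NH_\lambda$, it gives the upper bound in (b). By Lemma A.3, the event $G_k>k/2+(1-2\varepsilon)N\rho_N$ has probability tending to one uniformly over $\mathcal A_k\{(1-\varepsilon)\rho_N\}$. Proposition 2(b) transfers this to the Gaussian null, which proves (b).

For (c), let $Z_i=W_i\omega_i$, where $\omega_i$ is uniform on the unit sphere and $\log W_i$ is independent of it and uniform on $[0,A_N]$. Almost surely any $p$ of the $\omega_i$ are linearly independent, so
$$a=\min_{|S|=p}\ \min_{|u|=1}\ \max_{i\in S}|u^T\omega_i|>0.$$
Choose $A_N$ so large that, with probability tending to one, any two of the $W_i$ differ by a factor greater than $1/a$.

For a unit vector $u$, the set $E=\{i:|u^T\omega_i|<a\}$ has fewer than $p$ elements. Outside $E$, the projections are ordered in the same way as the numbers $\mathrm{sign}(u^T\omega_i)W_i$. Each ordering is produced by a direction for which all these signs are nonzero.

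Take $k=k_+$. The sets $D_j(u)\setminus E$ are determined by $E$, the sign pattern and their $k$ sizes. Since $p=o(N)$, there are at most $(eN/p)^{2p}(N+1)^k=e^{o(N)}$ possibilities. The bound $\mathrm E^\circ e^{g/2}\le3$ and a union bound give $\max_u\sum_jg\{D_j(u)\setminus E\}=o_P(N)$. By subadditivity, restoring $E$ adds at most $Cp=o(N)$. Proposition 1 completes the proof. ∎

### Proof of Proposition 5

Condition (1) holds for $N=N_j$, and $t_*$ does not depend on $j$. Under the assumption of (a), the proof of Proposition 2(a) shows that the $p$-value at stage $j$ is at most $e^{-\varepsilon L/8}$ with probability tending to one. This is eventually below $\alpha/K$, because $\log K=o(L)$.

For (b), rejection by stage $j$ is a level-$\alpha$ test based on the first $N_j$ observations. Proposition 2(b) applies to it with $\lambda=1/2$. ∎
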